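\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\,\mathsf{d}}

\title{Entry Barriers in Content Markets by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that pays creators by rank influences both who enters and what they produce. Zhu, Xie and Cheung proved two main results about such platforms. The first is a \emph{structural} barrier: a newcomer cannot profit against incumbents who play their symmetric equilibrium. The second concerns a \emph{strategic} barrier: it identifies the best ways to pay entry fees back as rewards. We give short, self-contained proofs of both. The usual analysis of the atoms, gaps and lowest point of the equilibrium distribution is replaced by one deviation inequality, which is tight on average and hence tight everywhere. Each reallocation scheme is then compared with an arbitrary competitor through a tangent line. The result on maximum quality extends to all log-concave costs, including quadratic cost.
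\end{abstract}

\section{Introduction}

Creators on a content platform bear their production costs before they learn how their items rank. When the reward pool is fixed, each additional creator dilutes the return to effort. It therefore matters whether entry stops by itself, and whether the platform can gain by charging for it.

\citet{ZXC} answer both questions for the Rank-Order Mechanism (RO). Their Theorem~6 shows that equilibrium play by the incumbents leaves no profit for an entrant. Their Theorem~14 shows that two ways of returning entry fees, Max-Min and Max-Max, maximise the average quality and the expected best quality respectively. These are the two results singled out in their conclusion. Both rest on a formula for the equilibrium. They obtain it by importing an existence theorem, excluding atoms, showing that the support starts at zero, and excluding gaps in the support.

We show that these four steps are unnecessary. A creator at quantile $t$ can win all her ties at arbitrarily small extra cost, so the reward belonging to that quantile, minus her cost, is at most the equilibrium payoff. Averaged over $t$, the two sides are equal, because every reward is paid to someone. Hence they are equal at every $t$. This gives the formula, uniqueness and zero profit together, and the structural barrier follows in a few lines. For the reallocation theorem, the constraints force the equilibrium of the proposed scheme to cross that of any competitor at most once. We can therefore compare the two directly, without differentiating in the rewards or making a sequence of transfers.

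After reviewing earlier work, we set up the model in Section~\ref{sec:model} and state the results in Sections~\ref{sec:structural} and~\ref{sec:strategic}. The appendix contains the complete proofs, which use no result from the contest literature. We do not treat the proportional mechanism, which \citet{ZXC} also study.

\paragraph{Related work}
RO with identical creators is an all-pay contest with complete information, and its equilibrium formula is classical \citep{GH88,BK98,FNS}. \citet{GH14} studied rank-order rewards for user-generated content. Recent treatments still begin with the regularity of the equilibrium. \citet{GHS} prove existence through the theory of discontinuous games and exclude point masses separately. \citet{RW} first show that the distribution is atomless with interval support. For strongly loss-averse players, where atoms can occur, they bound expenditure by averaging over quantile intervals. The ingredients of our averaging argument are standard, but we know of no earlier proof that uses them to bypass the regularity steps.

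On reward design, \citet{FNS} showed that less equal prizes reduce mean effort under convex costs, and \citet{GHS} obtain related results from Schur-convexity. The closest precedent for our reallocation proof is the work of \citet{NZ} on risk-taking contests. They integrate a single-crossing difference against a monotone weight, as \citet{ZXC} do for infinitesimal transfers. The monotone ratio that we use for Max-Max also appears, for a logarithmic inverse cost, in the proof of their Theorem~3.8. Our additions are to read the crossing directly from the fee constraints and to cover every log-concave cost with one inequality. The final step of the barrier proof, which adds one rival to the market, is that of \citet{ZXC}.

\section{Model}\label{sec:model}

There are $n\ge2$ creators. Each chooses a quality $q\in[0,1]$ and earns her reward minus the cost $c(q)$. The function $c$ is continuous and strictly increasing, with $c(0)=0$.

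\paragraph{Rank-Order (RO) Mechanism}
Given $\alpha_1\ge\dots\ge\alpha_n\ge0$, the creator in place $i$ receives $\alpha_i$, with ties broken uniformly at random. Subtracting $\alpha_n$ from all rewards does not change best responses. As in \citet{ZXC}, the mechanism in force before any entry or fee has $\alpha_n=0$ and $\sum_i\alpha_i\le1$.

\paragraph{Nash Equilibrium (NE)}
We consider equilibria in which all creators use the same mixed strategy.

\begin{definition}
Let $v$ be a creator's expected payoff when all creators draw independently from a CDF $F$. Then $F$ is a symmetric NE if no quality earns more than $v$ against $n-1$ independent draws from $F$.
\end{definition}

The quantile function of $F$ is $Q(t)=\min\{q:F(q)\ge t\}$ for $0<t<1$. For every $F$, with or without atoms, $Q$ is nondecreasing and left-continuous, $F(Q(t))\ge t$, and $Q(U)$ has law $F$ when $U$ is uniform on $(0,1)$.

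\section{Structural Barriers}\label{sec:structural}

In this section we describe the equilibrium and then let a new creator face it. Put
\[
b_i(t)=\binom{n-1}{i-1}t^{n-i}(1-t)^{i-1},
\qquad
h(\alpha,t)=\sum_{i=1}^n\alpha_i b_i(t).
\]
If $n$ people draw independent uniform numbers, then $b_i(t)$ is the probability that a person who draws $t$ finishes in place $i$. Thus $h(\alpha,\cdot)$ is nondecreasing and runs from $\alpha_n$ to $\alpha_1$. Being a polynomial, it is strictly increasing when $\alpha_1>\alpha_n$. Before the draw all places are equally likely, so
\begin{equation}\label{eq:mean}
\int_0^1 b_i(t)\dd t=\frac1n .
\end{equation}

The following is the first case of Theorem~2 of \citet{ZXC}, in quantile form.

\begin{theorem}\label{thm:NE}
Suppose $\alpha_n=0$ and $\alpha_1\le c(1)$. There is exactly one symmetric NE $F$. Its payoff is zero, and
\[
c(Q(t))=h(\alpha,t)\quad(0<t<1),
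\qquad
h(\alpha,F(q))\le c(q)\quad(0\le q\le1).
\]
\end{theorem}

\paragraph{Example: a market with 3 creators}
Let $\alpha=(\frac12,\frac12,0)$ and $c(q)=q$, so that $Q(t)=t-t^2/2$. A fourth creator who competes for the same two rewards with quality $Q(t)$ expects $\frac12\bigl(t^3+3t^2(1-t)\bigr)$. This falls short of her cost by $t(1-t)^2$.

\medskip
The next theorem shows that such a shortfall is general. It contains Theorem~6 of \citet{ZXC}, whose hypothesis $c(1)>1$ implies $\alpha_1\le c(1)$.

\begin{theorem}[Structural Barrier]\label{thm:barrier}
Suppose $\alpha_n=0$ and $\alpha_1\le c(1)$, and let $n$ incumbents play the symmetric NE $F$ for $\alpha$. A new creator enters under an RO mechanism $\alpha'$ with $\alpha'_i\le\alpha_i$ for $i\le n$ and $\alpha'_{n+1}=0$. Her expected reward $g(q)$ from quality $q$ satisfies
\[
g(q)\le c(q)\qquad\text{for all }q\in[0,1],
\]
with strict inequality whenever $0<F(q)<1$.
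\end{theorem}

\section{Strategic Barriers}\label{sec:strategic}

In this section the platform charges each creator a fee $\xi>0$ and may add the proceeds to the rewards. We assume that $c$ is differentiable on $(0,1)$ and that $c(1)\ge1$. Both follow from the standing assumptions of \citet[Section~2 and Appendix~A]{ZXC}.

\begin{definition}[Entry Fee Reallocation Mechanism (EFRM)]
Define the floors $f_i=\max\{\xi,\alpha_i\}$ and the budget $T=n\xi+\sum_i\alpha_i$. An EFRM is an RO mechanism $x_1\ge\dots\ge x_n$ with $x_i\ge f_i$ for all $i$ and $\sum_i x_i\le T$.
\end{definition}

The $L^1$ metric of an EFRM is $\mathbb E[q_1]$ and its $L^\infty$ metric is $\mathbb E[\max_i q_i]$, both taken at the symmetric NE. Note that $f_n=\xi$ and $\sum_i f_i\le T$. Each of the two schemes pays the floors and then spends the rest of the budget.
\begin{itemize}
\item \textbf{Max-Min} sets $x^*_n=\xi$ and $x^*_i=\max\{f_i,\lambda\}$ for $i<n$, with $\lambda$ chosen so that the total is $T$.
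\item \textbf{Max-Max} sets $x^*_i=f_i$ for $i\ge2$ and gives the remainder of $T$ to first place.
\end{itemize}

\begin{theorem}[Optimal Reallocation]\label{thm:fee}
Among all EFRMs with fee $\xi$:
\begin{enumerate}
\item Max-Min maximises the $L^1$ metric if $c$ is convex.
\item Max-Max maximises the $L^\infty$ metric if $\log c$ is concave on the interval where $0<c<1$. In particular, it does so if $c''\le(c')^2$.
\end{enumerate}
\end{theorem}

This is Theorem~14 of \citet{ZXC}, with a weaker hypothesis in the second part. For instance, $c(q)=q^p$ is log-concave, but for $p>1$ it violates $c''\le(c')^2$ near zero. If $\xi\ge1$ and $\sum_i\alpha_i=1$, every RO mechanism of total at most one is available net of the fee. The theorem then gives the optimality of Top-$(n-1)$ and Top-$1$, as in their Propositions~3 and~4.

The first part makes two points explicit. Convexity is missing from the printed statement of their Theorem~14, although their proof uses it. Also, their description of Max-Min raises last place too, whereas its budget accounting and its stated link to Top-$(n-1)$ require last place to stay at $\xi$. The claim is false unless both points are read as we have read them.

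\paragraph{Example: both readings are necessary}
Let $\alpha=(\frac12,\frac12,0)$ and $\xi=\frac12$. Levelling all three rewards would make every creator choose quality zero. Max-Min as defined above gives $(1,1,\frac12)$, with $c(Q(t))=t-t^2/2$. Max-Max gives $(\frac32,\frac12,\frac12)$, with $c(Q(t))=t^2$. For the smooth concave cost with $c^{-1}(z)=(z+z^2)/6$, their $L^1$ metrics are $7/90$ and $8/90$, so Max-Min is not optimal without convexity.

\section{Conclusion}

The structural barrier needs only that a creator can win ties cheaply and that all rewards are paid out. The same two facts determine the equilibrium, after which each reallocation scheme is certified by a tangent line, to $c$ for average quality and to $\log c$ for maximum quality. The averaging step relies on every creator having the same expected reward, so markets with unequal costs would need a further idea.

\appendix

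\section{Summary of Related Work}

The table compares the methods of the closest proofs. The papers of \citet{NZ} and \citet{GHS} also treat objectives that we do not consider.

\begin{center}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Paper}&\textbf{Equilibrium}&\textbf{Comparison of rewards}\\
\midrule
\citet{NZ}&Candidate verified; uniqueness imported from a related game&Lorenz order decomposed into transfers; single crossing\\
\addlinespace
\citet{ZXC}&Existence imported; atoms, lowest point and gaps treated in turn&Derivatives in the rewards; local transfers; bounds involving $h'$ and $(c^{-1})''$\\
\addlinespace
\citet{GHS}&Topological existence theorem; atoms excluded separately&Schur-convexity; total positivity for mixed objectives\\
\addlinespace
This paper&One inequality, averaged; candidate verified&Crossing read from the constraints; one tangent line\\
\bottomrule
\end{tabularx}
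\end{center}

\section{Proof of Theorem~\ref{thm:NE}}

\begin{proof}
Write $h(t)=h(\alpha,t)$. Let $F$ be any symmetric NE, with payoff $v$. Since quality zero is free, $v\ge0$. We claim that
\begin{equation}\label{eq:dev}
h(F(q))-c(q)\le v\qquad(0\le q\le1).
\end{equation}
For $q<1$, quality $q+\varepsilon$ beats every rival at or below $q$, so its expected reward is at least $h(F(q))$. Letting $\varepsilon\downarrow0$ gives the claim. For $q=1$, the left side is $\alpha_1-c(1)\le0$.

Since $F(Q(t))\ge t$, it follows that
\begin{equation}\label{eq:quantile}
h(t)-c(Q(t))\le v\qquad(0<t<1).
\end{equation}
By symmetry, each creator's expected reward is $\frac1n\sum_i\alpha_i$, which equals $\int_0^1h$ by \eqref{eq:mean}. Her expected cost is $\int_0^1c(Q)$. So the left side of \eqref{eq:quantile} has average exactly $v$. Equality therefore holds in \eqref{eq:quantile} almost everywhere, and everywhere by left-continuity. In particular $v\le h(t)$ for all $t\in(0,1)$, and $t\downarrow0$ gives $v=0$. This proves both formulas and uniqueness.

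For existence, let $F$ be the law of $c^{-1}(h(U))$. If $\alpha_1=0$, this is the dominant strategy $q=0$. Otherwise $h$ is strictly increasing, so ties have probability zero and quality $q$ has expected reward $h(F(q))=\min\{c(q),\alpha_1\}$. Its payoff is at most zero, with equality on the support of $F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}

\begin{proof}
Put $t=F(q)$ and $\alpha_{n+1}=0$. The entrant can only gain if we replace $\alpha'$ by $(\alpha_1,\dots,\alpha_{n+1})$ and let her win all ties. Against the first $n-1$ incumbents she then takes place $i$ with probability $b_i(t)$. Independently, the last incumbent pushes her down one place with probability $1-t$. Hence
\[
g(q)\le h(\alpha,t)-(1-t)\sum_{i=1}^n(\alpha_i-\alpha_{i+1})\,b_i(t)\le h(\alpha,t)\le c(q),
\]
where the last step is Theorem~\ref{thm:NE}. If $0<t<1$, then $F$ is not concentrated at zero, so $\alpha_1>0$. Some difference $\alpha_i-\alpha_{i+1}$ is then positive, as is every $b_i(t)$, and the middle inequality is strict.
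\end{proof}

\section{Proof of Theorem~\ref{thm:fee}}

\begin{proof}
Every EFRM $x$ has $x_1-x_n\le\sum_i(x_i-\xi)\le1\le c(1)$. Theorem~\ref{thm:NE}, applied to the rewards $x_i-x_n$, gives
\[
H(t):=c(Q(t))=\sum_{i<n}(x_i-x_n)\,b_i(t).
\]
The two metrics are $\int_0^1Q(t)\dd t$ and $n\int_0^1t^{n-1}Q(t)\dd t$. Lowering $x_n$ to $\xi$ keeps $x$ feasible and does not lower $Q$, so we may assume $x_n=\xi$.

Let $x^*$ be the scheme in question, with corresponding functions $Q^*$ and $H^*$. Put
\[
d=x^*-x,\qquad D=H^*-H=\sum_{i<n}d_i b_i .
\]
Since $x^*$ spends the whole budget, \eqref{eq:mean} gives $\int_0^1D\ge0$. If $D\ge0$ throughout, then $Q^*\ge Q$ and we are done. Otherwise $D$ takes both signs and has a zero $\tau\in(0,1)$. In that case neither $H$ nor $H^*$ vanishes identically. Both are thus strictly increasing, and $0<H,H^*<1$ on $(0,1)$.

We use one property of the $b_i$. The ratio $b_i/b_k$ is a positive multiple of $((1-t)/t)^{i-k}$, so it increases for $i<k$ and decreases for $i>k$.

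\medskip\noindent\textbf{Max-Min.}
Let $k$ be the first index with $d_k>0$. Then $x^*_k>f_k$, so $x^*_k=\lambda$, and for $k\le i<n$ we have $x^*_i\ge\lambda>x_k\ge x_i$. Thus $d_i\le0$ for $i<k$ and $d_i\ge0$ for $i\ge k$. Every term of $D/b_k$ is therefore nonincreasing, so $D\ge0$ before $\tau$ and $D\le0$ after $\tau$.

As $c$ is convex and strictly increasing, $w=1/c'(Q^*)$ is finite, positive and nonincreasing on $(0,1)$. The tangent to $c$ at $Q^*$ and the sign of $D$ give
\[
Q^*-Q\ \ge\ wD\ \ge\ w(\tau)D .
\]
Integrating proves the first part.

\medskip\noindent\textbf{Max-Max.}
Here $d_i\le0$ for $i\ge2$, so $D/b_1$ is nondecreasing. Thus $D\le0$ before $\tau$ and $D\ge0$ after $\tau$. On the open interval where $0<c<1$, the function $\log c$ is concave and strictly increasing, so $c'/c$ is positive and nonincreasing. The tangent to $\log c$ at $Q$ gives
\[
\frac{c'(Q)}{c(Q)}\,(Q^*-Q)\ \ge\ \log\frac{H^*}{H}\ \ge\ 1-\frac{H}{H^*}\ =\ \frac{D}{H^*}.
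\]
Set
\[
w=\frac{c(Q)}{c'(Q)}\cdot\frac{t^{n-1}}{H^*}.
\]
Both factors are positive and nondecreasing, the second because $H^*/t^{n-1}=\sum_{i<n}(x^*_i-\xi)\,b_i/b_1$ is nonincreasing. Hence
\[
t^{n-1}(Q^*-Q)\ \ge\ wD\ \ge\ w(\tau)D ,
\]
and integrating proves the second part. Finally, if $c''\le(c')^2$, then $cc''\le c\,(c')^2\le(c')^2$ wherever $0<c<1$, so $\log c$ is concave there.
\end{proof}

\end{document}
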